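# The Memory Cost of Learning k-CNF Boolean Functions Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the optimal cumulative log-loss for predicting an unknown $k$-CNF function of $d$ variables depends on the memory of the predictor. Let $N=\binom dk$. With $mN\log d$ bits of memory, the optimal deterministic loss on $n\ge N$ examples is $\Theta(N+N\log(n/N)/\log(2+m))$, for budgets ranging from $(2d)^k$ bits to exponentially many. We also find the leading constant when $m$ is large and subexponential, and the asymptotic amount of memory needed to keep the loss bounded. It follows that the space-efficient predictor of Veness and Hutter is optimal for its memory up to a constant factor, and that any predictor with bounded loss needs exponential memory. All results are unconditional.

**Keywords:** k-CNF, Online Learning, Logarithmic Loss, Space Lower Bounds

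## 1 Introduction

In 2014, Joel Veness and Marcus Hutter carried Valiant's problem of learning $k$-CNF functions [Val84] over to online prediction under the logarithmic loss [VH14, VHOB15]. For monotone conjunctions of $d$ variables, where the Bayesian mixture loses at most $d$ bits, they gave two efficient predictors. The first, $\zeta_d$, stores every negative example and loses at most $2d^2$ bits on a sequence of any length. The second, $\pi_d$, keeps only $d$ bits and loses at most $(d+1)\log(n+1)$ on $n$ examples. They suggested that negative examples have to be memorized in some form, but gave no lower bound involving space.

The question matters for source coding, which was their motivation. The model inside a compressor has a fixed amount of memory, and its log-loss is the length of the compressed file. One would like to know how much shorter the file can become when the memory is enlarged.

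Our main contribution (Theorem 8) gives this exchange rate. With $N=\binom dk$ and $mN\log d$ bits of memory, where $m\to\infty$ and $\log m=o(d)$, the optimal deterministic loss is
$$(1+o(1))\,N\max\Big\{1,\ \frac{\log(n/N)}{\log m}\Big\}.$$
For bounded $m$ it is $\Theta(N+N\log(n/N))$, provided there is room to run $\pi_d$ on the clauses. As an example, on $d^3$ examples of a monotone conjunction, the optimal loss is $\Theta(d\log d)$ with $d\log d$ bits and $(2+o(1))d$ with $d^2$ bits.

Our second contribution (Theorem 9) shows that randomized predictors obey the same trade-off, up to a factor $\log d$ in memory, even on IID data. Our third (Theorem 10) shows that a loss bound independent of $n$ requires $(1+o(1))\binom{d}{\lfloor d/2\rfloor}$ bits for monotone conjunctions and $(1+o(1))2^d$ bits for $k$-CNF. That much memory already suffices for exact Bayesian inference. Finally (Theorem 11), the loss of $\pi_d$ on long sequences can be divided by three in linear time and space, while no deterministic predictor with $o(d\log d)$ bits can divide it by more than four.

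## 2 Preliminaries

**Notation.** Logarithms are to base two, $[r]:=\{1,\dots,r\}$, $H_2$ is the binary entropy function, and $\llbracket\cdot\rrbracket$ is the Iverson bracket. The class $\mathcal C$ of functions on $\{0,1\}^d$ is always one of the following:

- the monotone conjunctions, in which case $k:=1$ and $p:=d$;
- the $k$-CNF functions for a fixed $k\ge2$, in which case $p:=(2d)^k$.

We put $N:=\binom dk$. Limits are taken as $d\to\infty$, and implied constants may depend on $k$.

The $p$ *features* are the variables in the first case and the clauses in the second. Let $Z(a)\subseteq[p]$ be the set of features that are false at the input $a$. By Valiant's reduction, each function in $\mathcal C$ has the form $a\mapsto\llbracket S\cap Z(a)=\emptyset\rrbracket$ for some $S\subseteq[p]$. We fix a family $\mathcal H$ containing one such $S$ for each function.

**Problem Setup.** A *predictor with $s$ bits* carries a state $\sigma\in\{0,1\}^s$ from round to round. In round $t$ it sees an input $a_t$ and announces a probability for the label 1, as a function of $(t,\sigma,a_t)$. It then sees the label $x_t$ and loses $-\log$ of the probability it gave to $x_t$. Its next state is a function of $(t,\sigma,a_t,x_t)$. These functions are arbitrary and may depend on the horizon $n$, so neither computation nor the clock is charged for.

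A sequence is *realizable* if one function in $\mathcal C$ produces all its labels. We write $L(n,s)$ for the infimum, over predictors with $s$ bits, of the largest cumulative loss on a realizable sequence of length $n$. A *randomized* predictor is a random choice of a predictor, made independently of the data. Its random bits are also free.

**Unrestricted Bayesian learning.** The uniform mixture over $\mathcal C$ loses at most $\Lambda:=\log|\mathcal C|$. Conversely, conjunctions of monotone clauses can label the $N$ inputs with exactly $k$ zeros in every possible way. Giving each of these inputs its less likely label shows that
$$L(n,s)\ge N\qquad\text{for all } n\ge N \text{ and all } s. \tag{1}$$
In particular $N\le\Lambda\le p=O(N)$. For monotone conjunctions $\Lambda=N$. For each fixed $k\ge 2$, Balogh, Dong, Lidický, Mani and Zhao [BDL+23] proved that $|\mathcal C|=(1+o(1))2^{N+d}$. Thus in all cases
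$$\Lambda=(1+o(1))N. \tag{2}$$
We use (2) only for the leading constant in the upper bound of Theorem 8(ii).

**Too little memory.** Label the same $N$ inputs by fair coin flips, and present a uniformly random one in each round. Given the state, the labels have joint entropy at least $N-s$, so $L(n,s)\ge n(1-s/N)$. Sublinear loss therefore needs at least $N$ bits.

**Smoothing.** Both of our algorithms fall back on a small default probability, generalizing the $1/(t+1)$ used by $\pi_d$.

**Lemma 1.** *Let $f>0$, $\theta_t:=f/(t+f)$ and $\lambda:=\log(\mathrm e(1+n/f))$. Then $-\log\theta_t\le\lambda$ for $t\le n$, and $\sum_{t=1}^n-\log(1-\theta_t)\le f\lambda$.*

*Proof.* The first claim is immediate. For the second,
$$\sum_{t=1}^n\ln(1+f/t)\le\int_0^n\ln(1+f/t)\,dt=n\ln(1+f/n)+f\ln(1+n/f)\le f+f\ln(1+n/f).\qquad\square$$

## 3 Bayesian learning with selective memorization

We begin with the upper bound. A negative example is stored only if it has a short description and eliminates a noticeable fraction of the remaining hypotheses.

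**Algorithm.** Algorithm A has parameters $\mu\ge2$, $f>0$ and an integer $j\ge0$. Its state is a set $D\subseteq[p]$, initially $[p]$, and a list $\mathcal A$ of sets, initially empty. These define
$$V:=\{S\in\mathcal H:\ S\subseteq D,\ S\cap A\ne\emptyset\text{ for all }A\in\mathcal A\}.$$
Round $t$ proceeds as follows.

1. Let $Z:=Z(a_t)\cap D$, and let $\nu$ be the fraction of the members of $V$ that are disjoint from $Z$.
2. If $|Z|\le j$ and $\nu\ge1/\mu$, call the round *Bayesian* and announce $\nu$. Otherwise announce $\theta_t$.
3. If $x_t=1$, remove $Z$ from $D$. If $x_t=0$ and the round is Bayesian, append $Z$ to $\mathcal A$.

**Analysis.** The size of $V$ controls both the memory and the loss.

**Proposition 2.** *On realizable sequences, Algorithm A uses at most $p+\mu\Lambda j\lceil\log(p+1)\rceil$ bits, and its loss is at most*
$$\Lambda+\Big\lfloor\frac{\Lambda}{\log\mu}\Big\rfloor\max\{0,\lambda-\log\mu\}+\Big(\Big\lfloor\frac p{j+1}\Big\rfloor+f\Big)\lambda. \tag{3}$$

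*Proof.* The target never leaves $V$. A positive round multiplies $|V|$ by $\nu$, a negative Bayesian round multiplies it by $1-\nu\le \mathrm e^{-1/\mu}$, and other rounds leave it unchanged. Hence $\mathcal A$ never has more than $\mu\Lambda$ entries. Each entry is a list of at most $j$ features, which we pad with a blank symbol. This gives the memory bound.

Let $F$ be the number of positive rounds with $\nu<1/\mu$. Each of them decreases $\log|V|$ by more than $\log\mu$, so $F\le\lfloor\Lambda/\log\mu\rfloor$. The loss in a Bayesian round equals the decrease in $\log|V|$, so the Bayesian rounds lose at most $\Lambda-F\log\mu$ in total.

Every remaining positive round removes at least $j+1$ features from $D$, so there are at most $\lfloor p/(j+1)\rfloor$ such rounds. By Lemma 1, each non-Bayesian positive round loses at most $\lambda$, and the non-Bayesian negative rounds together lose at most $f\lambda$. Adding these contributions gives (3). $\square$

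**Discussion.** Thresholding the vote of the version space is an established way to trade one kind of error for another [LL93], or mistakes for abstentions [SZB10]. Algorithm A adapts the rule of [SZB10], and like that rule it takes exponential time. For disjunctions, Demaine and Zadimoghaddam [DZ13] obtain $O(d\log\log d/\log d)$ mistakes with $O(d^2\log\log d)$ abstentions in polynomial time.

These works restrict the number of abstentions and leave memory free. They do not yield the lower bounds we need, since on a long sequence a predictor can afford to abstain once on every input.

## 4 A lower bound for deterministic predictors

A predictor that sees the same negative examples repeatedly must give the label 1 a very small probability on them. If it cannot remember them exactly, it will treat some possible positive example in the same way. The following structure lets an adversary exploit this many times.

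**Definition 3.** A *$(B,W,T)$-system* is a family of inputs $a(i,w,v)$, indexed by a *block* $i\in[B]$, an *item* $w\in[W]$ and a *tag* $v\in[T]$, with the following property. For every $z\in\{0,\dots,W\}^B$ and $Q\subseteq[T]$, some $h\in\mathcal C$ satisfies
$$h(a(i,w,v))=\llbracket w=z_i\text{ and }v\notin Q\rrbracket\qquad\text{for all } i,w,v.$$
A *$(B,W)$-system* is a family $a(i,w)$ such that for every $z$, some $h\in\mathcal C$ satisfies $h(a(i,w))=\llbracket w=z_i\rrbracket$ for all $i,w$.

We may decrease $W$ or $T$ by discarding inputs, and fixing a tag turns the first kind of system into the second. The role of the tags is to make each item cost $\Omega(\log B)$ bits to remember. Put $\varphi(r):=\log\big(r/(4\log r)\big)$.

**Lemma 4.** *Suppose $\mathcal C$ has a $(B,W,32B)$-system. If $0<\eta<1$, $\eta W\ge35$, $s\le\frac12\eta BW\log B$ and $n\ge32B$, then*
$$L(n,s)\ge(1-\eta)B\,\varphi(n/B).$$

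*Proof.* Fix a predictor. Let $T:=32B$, $r:=n/B$ and $\theta:=4(\log r)/r<1$. At a given time and state, call an input *rejected* if the predictor would announce at most $\theta$ on it.

*Choosing the tags.* Draw a function $\tau:[B]\times[W]\to[T]$ uniformly at random. A *position* is a triple $(\sigma,O,R)$, where $\sigma$ is a state, $O\subseteq[B]$ has $|O|\ge\eta B$, and $R\subseteq[T]$ has $|R|\le2B$. A pair $(i,w)\in O\times[W]$ is *active* if $\tau(i,w)\notin R$.

The position is *stuck* at time $t$ if, for every active pair, $\tau(i,w)$ is the one and only tag $v\notin R$ for which $a(i,w,v)$ is rejected. A time is *bad* if some position is stuck at that time.

Fix a time $t$ and a position, and let $P:=|O|W\ge\eta BW$. If the position is stuck, one of two events occurs.

- At least $P/2$ pairs have $\tau(i,w)\in R$. This event does not involve $\sigma$, and has probability at most $2^P16^{-P/2}=2^{-P}$.
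- At least $P/2$ pairs have $\tau(i,w)$ equal to the unique rejected tag outside $R$. That tag is determined by $(t,\sigma,R,i,w)$, so this event has probability at most $2^PT^{-P/2}=(8B)^{-P/2}$.

There are at most $2^{33B}$ choices of $(O,R)$. Hence $t$ is bad with probability at most
$$2^{33B}\Big(2^{-\eta BW}+2^s(8B)^{-\eta BW/2}\Big)\le2^{33B+1-\eta BW}\le\tfrac12.$$
We may therefore fix a $\tau$ for which at most $n/2$ of the times in $[n]$ are bad.

*The sequence.* Start with $O=[B]$, $R=Q=\emptyset$ and $z=0$. While $|O|\ge\eta B$, use the first of the following rules that applies.

1. If some $(i,w)\in O\times[W]$ has $a(i,w,\tau(i,w))$ not rejected, present that input with label 0.
2. If some active pair $(i,w)$ has a rejected input $a(i,w,v)$ with $v\notin R\cup\{\tau(i,w)\}$, present it with label 1. Then set $z_i:=w$, remove $i$ from $O$, add $\tau(i,w)$ to $Q$, and add both $\tau(i,w)$ and $v$ to $R$.

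In all other rounds present $a(1,1,\tau(1,1))$ with label 0. Rule 2 is used at most $B$ times, so $|R|\le 2B$ throughout.

The final values of $z$ and $Q$ realize this sequence. Every negative example has the form $a(i,w,\tau(i,w))$, and $z_i=w$ implies $\tau(i,w)\in Q$. The tag of a positive example is outside $Q$ at the end of its round. It then lies in $R$, and only tags outside $R$ are added to $Q$ afterwards.

*The loss.* If $|O|$ ever falls below $\eta B$, then Rule 2 was used more than $(1-\eta)B$ times. Each use costs at least $\log(1/\theta)=\varphi(r)$.

Otherwise, in any round where neither rule applies the current position is stuck, so the time is bad. Rule 1 is then used at least $n/2-B\ge n/4$ times, and each use costs at least $-\log(1-\theta)\ge\theta$. The total is at least $\theta n/4=B\log r\ge B\varphi(r)$. $\square$

**Discussion.** A single block of a $(B,W)$-system is a star in the sense of Hanneke and Yang [HY15]. The rejected inputs act as a membership filter for the negative examples, and Rule 2 searches for one of its false positives. This resembles the attacks on Bloom filters studied by Naor and Yogev [NY15]. Here the adversary must also keep all of its discoveries consistent with one target.

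## 5 A lower bound for randomized predictors and IID data

The preceding adversary inspects the predictor. At the price of the factor $\log B$ in memory, it can be replaced by an IID source.

**Lemma 5.** *Suppose $\mathcal C$ has a $(B,W)$-system with $W$ even. Let $0<\delta<1$ and*
$$\beta:=\frac{s+B\log(W+1)}{BW}.$$
*For every randomized predictor with $s$ bits, there are a target in $\mathcal C$ and an input distribution for which the expected loss on $n$ IID examples is at least*
$$B\log(1/\delta)\Big(1-\mathrm e^{-\delta n/B}-\sqrt{8\beta}\Big). \tag{4}$$
*If $B=1$, $\beta<1$ and $n\ge2$, then (4) can be replaced by $c\log n$, where $c>0$ depends only on $\beta$.*

*Proof.* Independently for each block $i$, draw a uniformly random $Y_i\subseteq[W]$ of size $W/2$, and then a uniformly random $z_i\in Y_i$. The target is the one associated with $z$.

To generate an example, choose a block $i$ uniformly and toss a coin of bias $\delta$. On heads present the positive example $a(i,z_i)$. On tails present the negative example $a(i,w)$, with $w$ uniform outside $Y_i$. Given $(Y,z)$ the examples are IID. By averaging, it suffices to bound the loss of a deterministic predictor in expectation over $(Y,z)$ and the examples.

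Fix a round $t$ and let $\sigma$ be the state at its start. Let $O$ be the set of blocks that have not yet produced a positive example. This set depends only on the block choices and coins, so it is independent of $(Y,z)$, and
$$\mathbb E|O|/B=\kappa_t:=(1-\delta/B)^{t-1}.$$
Given $O$, $Y$ and the past examples, each $z_i$ with $i\in O$ is still uniform in $Y_i$.

For $i\in O$, put $\nu_{iw}:=\Pr[w\in Y_i\mid\sigma,O]$ and $\varepsilon_{iw}:=\min\{\nu_{iw},1-\nu_{iw}\}$. Given $(\sigma,O)$, round $t$ presents $a(i,w)$ with label 1 with probability $2\delta\nu_{iw}/(BW)$, and with label 0 with probability $2(1-\delta)(1-\nu_{iw})/(BW)$. Any announced probability $q$ satisfies $-\delta\log q-(1-\delta)\log(1-q)\ge H_2(\delta)$. The conditional expected loss is therefore at least
$$\frac{H_2(\delta)}{BW}\sum_{i\in O,\,w}2\varepsilon_{iw}. \tag{5}$$

Now condition on a value of $O$. The sets $(Y_i)_{i\in O}$ have entropy $|O|\log\binom W{W/2}\ge|O|(W-\log(W+1))$, and conditioning on $\sigma$ removes at most $s$ bits. Subadditivity of entropy gives
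$$\sum_{i\in O,\,w}\mathbb E\big[1-H_2(\varepsilon_{iw})\mid O\big]\le\beta BW. \tag{6}$$
Pinsker's inequality gives $(1-2\varepsilon)^2\le2(1-H_2(\varepsilon))$. By (6) and Cauchy–Schwarz,
$$\frac1{BW}\sum_{i\in O,\,w}\mathbb E[1-2\varepsilon_{iw}\mid O]\le\sqrt{2\beta|O|/B}.$$
By (5) and Jensen's inequality, the expected loss in round $t$ is thus at least $H_2(\delta)(\kappa_t-\sqrt{2\beta\kappa_t})$. We have
$$\sum_{t=1}^n\kappa_t\ge\frac B\delta\big(1-\mathrm e^{-\delta n/B}\big),\qquad\sum_{t=1}^n\sqrt{\kappa_t}\le\frac{2B}\delta,\qquad H_2(\delta)\ge\delta\log(1/\delta).$$
These prove (4) when its last factor is positive, and otherwise there is nothing to prove.

Finally, let $B=1$ and $\beta<1$. Given $O=\{1\}$, (6) and the concavity of $H_2$ show that the expected average of the $\varepsilon_{1w}$ is at least $H_2^{-1}(1-\beta)>0$. Taking $\delta=1/n$ and summing (5) gives the claim with $c=2(1-1/\mathrm e)H_2^{-1}(1-\beta)$. $\square$

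**Discussion.** Inequality (6) is the usual entropy argument for the index problem in one-way communication (see [KNR99] for that problem). Memory lower bounds are known for learning parities [Raz18], for sparse classifiers [BBS22] and for regret against experts [PR23]. The situation here is different in that $d$ bits already suffice to learn a monotone conjunction with the optimal $d$ mistakes. What further memory reduces is the number of mistakes made with high confidence.

## 6 The optimal loss for k-CNF Boolean functions

It remains to find large systems inside $\mathcal C$. To obtain the right constant, almost every monotone clause must be used by some block.

**Lemma 6.** *Let $g\ge k$, $b\ge1$ and $u\ge 0$ be integers with $gb+u\le d$. Put*
$$B=\binom gk b^{k-1},\qquad W=\binom b{\lceil b/2\rceil},\qquad T=\binom uk.$$
*Then $\mathcal C$ has a $(B,W)$-system, and if $u\ge k$ it has a $(B,W,T)$-system. Moreover, $bB\le\binom{gb}k\le N$.*

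*Proof.* Choose disjoint groups $G_1,\dots,G_g$ of $b$ variables each, and a pool of $u$ further variables. A block is a pair $i=(K,G_l)$, where $K$ consists of $k-1$ variables from distinct groups of index less than $l$. There are $B$ blocks. Each $k$-set of variables from $k$ distinct groups equals $K\cup\{y\}$, with $y\in G_l$, for exactly one block. This proves the last claim.

The items of the block are the subsets $w\subseteq G_l$ of size $\lceil b/2\rceil$. The tags are the $k$-subsets $v$ of the pool. Let $a(i,w,v)$ be zero exactly on $K\cup w\cup v$.

Given $z$ and $Q$, read $z_i=0$ as the empty set. Let $h$ be the conjunction of the monotone clauses on the following sets:

- $K\cup\{y\}$, for every block $i=(K,G_l)$ and every $y\in G_l\setminus z_i$;
- every $v\in Q$.

A monotone clause fails exactly when all its variables are zero. The zeros of $a(i,w,v)$ meet exactly $k$ groups, so a clause of the first kind can fail only if it belongs to block $i$. One does fail if and only if $w\not\subseteq z_i$, that is, $w\ne z_i$. A clause of the second kind fails if and only if $v\in Q$. Omitting the pool gives the $(B,W)$-system. $\square$

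**Lemma 7.** *Fix $C\ge1$ and let $c_k:=(5k)^{-k}$. For large $d$ and $0\le y\le2^{d/(10k)}$, there are an integer $b\ge C$ and a $(B,W,32B)$-system with*
$$b=O_C(\log(2+y)),\qquad B\ge2,\qquad c_kN\le bB\le N,\qquad W\ge Cb^3(2+y).$$
*If $y\to\infty$ and $\log y=o(d)$, one can also have $b\sim\log y$ and $bB\sim N$.*

*Proof.* Let $\ell:=\log(2+y)$ and $b:=b_0+\lceil\ell+4\log\ell\rceil$, where $b_0\ge\max\{32,C\}$ is an integer constant. Since $b\le(b_0+6)\ell$ and $W\ge2^b/(2b)$,
$$W/b^3\ge2^{b_0-1}(b_0+6)^{-4}(2+y).$$
This is at least $C(2+y)$ when $b_0$ is large enough. For large $d$ we also have $b\le d/(4k)$.

For the first claim, apply Lemma 6 with $u=\lfloor d/2\rfloor$ and $g=\lfloor u/b\rfloor\ge2k$. Then $B\ge2$ and $T\ge\binom{gb}k\ge bB\ge32B$. Also $gb\ge d/5$, so $bB\ge(gb/k)^k\ge c_kN$.

For the second claim, take $u=\lceil db^{-1/(2k)}\rceil$ and $g=\lfloor(d-u)/b\rfloor$ instead. Now $b\to\infty$ and $b=o(d)$, so $u\to\infty$, $g\to\infty$ and $gb\sim d$. Hence $bB\sim N$, while $T\sim N/\sqrt b$ eventually exceeds $32B$. $\square$

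We can now prove the main result.

**Theorem 8.** *Let $n\ge N$ and $m:=s/(N\log d)$.*

*(i) For large $d$ and all $s$ with $p\le s\le2^{d/(10k)}$,*
$$L(n,s)=\Theta\Big(N+\frac{N\log(n/N)}{\log(2+m)}\Big).$$

*(ii) If $m\to\infty$ and $\log m=o(d)$, then uniformly in $n$,*
$$L(n,s)=(1+o(1))\,N\max\Big\{1,\frac{\log(n/N)}{\log m}\Big\}.$$

*Proof.* For the upper bounds, first suppose that $m$ exceeds a large constant $m_0$. Run Algorithm A with
$$j=\lceil\log^2m\rceil,\qquad\mu=m/\log^3m,\qquad f=p/j.$$
By Proposition 2 it uses $O(s/\log m)$ bits, which is at most $s$.

Let $\Phi:=\max\{1,\log(n/N)/\log m\}$. We have $\lambda\le\log(n/N)+O(\log\log m)$. The first two terms of (3) sum to at most $\Lambda\max\{1,\lambda/\log\mu\}$, and the third is at most $2p\lambda/j=O(N\Phi/\log m)$. The loss is therefore at most
$$\Big(1+O\Big(\frac{\log\log m}{\log m}\Big)\Big)\Lambda\Phi.$$
This gives the upper bound in (i) because $\Lambda=O(N)$, and in (ii) because of (2). If $m\le m_0$, take $j=0$, $\mu=2$ and $f=p$. The algorithm then uses $p$ bits and loses $O(p\lambda)=O(N+N\log(n/N))$.

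For the lower bounds, apply Lemma 7 with $y=m$ and $C=\max\{2^{12},4/c_k\}$, and put $\eta:=1/b$. Since $B\ge2$, we have $B^b\ge bB\ge\sqrt d$ for large $d$, so $\log B\ge(\log d)/(2b)$. Hence
$$\tfrac12\eta BW\log B\ \ge\ \frac1{2b}\cdot\frac{c_kN}b\cdot Cb^3m\cdot\frac{\log d}{2b}\ \ge\ s.$$
Also $\eta W\ge35$ and $n/B\ge bn/N\ge2^{12}$. Lemma 4 now gives $L(n,s)\ge(1-1/b)B\varphi(n/B)$.

In case (i), $B=\Omega(N/\log(2+m))$, and $\varphi(r)\ge\frac12\log r$ for $r\ge2^{12}$. In case (ii), $B\sim N/\log m$ and $n/B\ge b\to\infty$, so $\varphi(n/B)\ge(1-o(1))\log(n/N)$. Combining either estimate with (1) completes the proof. $\square$

**Theorem 9.** *Let $d$ be large, $n>N$ and $s\le2^{d/(10k)}$. Every randomized predictor with $s$ bits has expected loss*
$$\Omega\Big(\frac{N\log(n/N)}{\log(2+s/N)}\Big)$$
*on some realizable IID source. If $s/N\to\infty$ and $\log s=o(d)$, the implied constant is $1-o(1)$.*

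*Proof.* Apply Lemma 7 with $y=s/N$. Fix a tag, and discard an item if needed to make $W$ even. In Lemma 5 we then have $\beta=O(b^{-2})$, with an implied constant independent of $C$. Take $\delta=N/n$, so that $\delta n/B\ge b$. The bound (4) is at least $(1-O(1/b))B\log(n/N)$. Both claims follow on choosing $C$ large. $\square$

For $n=d^\alpha$ and $s=d^\gamma$ with $k<\gamma\le\alpha$, the optimal loss is therefore
$$(1+o(1))\binom dk\frac{\alpha-k}{\gamma-k},$$
whether or not the predictor is randomized, and whether the data is adversarial or IID.

We next turn to exponential memory. Let $W^*:=\binom d{\lfloor d/2\rfloor}$ for monotone conjunctions and $W^*:=2^d$ for $k$-CNF.

**Theorem 10.** *(i) If $s\le W^*-d-2$, then for every $n\ge2$, every randomized predictor with $s$ bits has expected loss at least $c\log n$ on some realizable IID source, where $c>0$ does not depend on $n$. With $(1+o(1))W^*$ bits, a deterministic predictor loses at most $\Lambda$ for all $n$.*

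*(ii) For monotone conjunctions, fix $0<\gamma<1$ with $1/\gamma$ not an integer. If $s=\lfloor2^{\gamma d}\rfloor$ and $(\log n)/d\to\infty$, then*
$$L(n,s)=(\lfloor1/\gamma\rfloor+o(1))\log n.$$

*Proof.* (i) There is a $(1,W^*)$-system. For conjunctions it is given by Lemma 6 with $g=1$ and $b=d$. For $k$-CNF it consists of all inputs, since the zero function and the indicator of each point lie in $\mathcal C$. Let $W$ be the even one of $W^*$ and $W^*-1$. Then $s+\log(W+1)<W$, so $\beta<1$ and the last part of Lemma 5 applies.

For the converse, it suffices to store enough to recover the set of consistent hypotheses. The positive examples are summarized by the set $D$ of Algorithm A, which takes $p=o(W^*)$ bits. For $k$-CNF, a table of $2^d$ bits records the negative examples.

For conjunctions, keep the family of all supersets of the sets $Z(a)$ of negative examples. A set $S\subseteq D$ is consistent exactly when it meets every member of this family. The family is a monotone Boolean function of $d$ variables, and Kleitman [Kle69] proved that there are $2^{(1+o(1))W^*}$ such functions.

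(ii) Let $B:=\lfloor1/\gamma\rfloor$, and apply Lemma 6 with $g=B$ and $b=\lfloor d/B\rfloor$. Discard an item if $W$ is odd. Since $1/B>\gamma$, we have $\beta\to0$, and Lemma 5 with $\delta=d/n$ gives the lower bound.

For the upper bound, run Algorithm A with $j=d$, $\mu=s/d^3$ and $f=1/d$. For large $d$ it uses at most $s$ bits, and $\lfloor d/\log\mu\rfloor=B$. By (3) its loss is at most $d+(B+1/d)(\log n+O(\log d))$. $\square$

## 7 A practical improvement in linear space

Theorem 8(i) shows that $\pi_d$ can be improved by at most a constant factor in linear space once $n\ge d^{1+\Omega(1)}$. We now narrow down this factor for monotone conjunctions.

**Algorithm.** The decision rule below is dual to a pairing rule for disjunctions due to Sayedi, Zadimoghaddam and Blum [SZB10]. It can be run without recording which variables are paired with each other, so two bits per variable suffice.

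Algorithm B marks each variable as *free*, *paired*, *required* or *deleted*, and all start free. In round $t$, let $Z$ be the set of undeleted variables that are zero in $a_t$.

1. If $Z$ is empty, announce 1.
2. If $Z$ is a single variable that is not required, announce $1/2$. On label 0, mark it required.
3. If $Z$ consists of two free variables, announce $1/2$. On label 0, mark both paired.
4. Otherwise announce $\theta_t$.

On label 1, all variables in $Z$ are marked deleted. Each round takes $O(d)$ time.

**Analysis.** The lower bound repeats the argument of Lemma 4, with a hidden matching in place of the tags.

**Theorem 11.** *For monotone conjunctions, if $2d\le s=o(d\log d)$ and $n/d\to\infty$, then*
$$(\tfrac14-o(1))\,d\log(n/d)\ \le\ L(n,s)\ \le\ (\tfrac13+o(1))\,d\log(n/d).$$
*The upper bound is attained by Algorithm B.*

*Proof.* Let $S$ be the target. Deleted variables lie outside $S$, required variables lie in $S$, and the pairs formed in Case 3 are disjoint and each meet $S$. At most $d/2$ rounds form a pair. Every other round in Case 2 or 3 makes a new variable required or deleted. These two cases therefore lose at most $3d/2$, and Case 1 loses nothing.

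In a positive round of Case 4, the set $Z$ is disjoint from $S$. So either $|Z|\ge3$, or $|Z|=2$ and $Z$ contains a paired variable, whose partner must lie in $S$. Charge the round to $Z$, and in the second situation also to that partner. Each such round is charged to at least three variables, and no variable is charged twice. By Lemma 1 the total loss is at most $3d/2+(d/3+f)\lambda$. Taking $f=d/\log(n/d)$ gives the upper bound.

For the lower bound we may assume that $d$ is even. Fix a predictor and $0<\eta<1$. Let $r:=n/d$, and define $\theta$ and rejection as in Lemma 4. Identify a pair of variables with the input that is zero exactly on that pair.

Draw a uniformly random perfect matching $M$ of $[d]$. Call a time bad if, for some state and some $O\subseteq[d]$ with $|O|\ge\eta d$, the rejected pairs inside $O$ form a perfect matching of $O$ contained in $M$. Any $l$ given disjoint pairs lie in $M$ with probability $\prod_{i=0}^{l-1}(d-1-2i)^{-1}\le1/l!$. So for large $d$, a time is bad with probability at most $2^{s+d}/\lceil\eta d/2\rceil!\le\frac12$. Fix an $M$ with at most $n/2$ bad times.

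Start with $O=[d]$. While $|O|\ge\eta d$, use the first of the following rules that applies.

1. If an edge of $M$ inside $O$ is not rejected, present it with label 0.
2. If a pair inside $O$ that is not in $M$ is rejected, present it with label 1. Remove its two variables and their two partners from $O$.

In all other rounds present an edge of $M$ with label 0. Each edge of $M$ has at most one endpoint in a positive pair. The conjunction of the variables that occur in no positive pair therefore realizes the sequence.

If $|O|$ falls below $\eta d$, then Rule 2 was used more than $(1-\eta)d/4$ times, each at cost at least $\varphi(r)$. Otherwise one of the rules applies at every time that is not bad, because $O$ is always a union of edges of $M$. Rule 1 is then used at least $n/2-d\ge n/4$ times, at total cost at least $d\log r$. Since $\varphi(r)\sim\log r$ and $\eta$ was arbitrary, the lower bound follows. $\square$

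## 8 Discussion

Two gaps remain. The constant in Theorem 11 is only located between $1/4$ and $1/3$. Also, when $s/N$ is unbounded but at most polylogarithmic in $d$, Theorems 8 and 9 leave room for randomization to reduce the loss, by a factor of at most $O(\log\log d)$.

Our bounds concern memory alone. The lower bounds hold for predictors of any running time, but the predictor that matches them for large $m$ takes exponential time.

## 9 Conclusion

The two predictors of Veness and Hutter lie at opposite ends of a single trade-off between memory and loss. For deterministic predictors, the coefficient of $\log n$ stays at $\Theta(d^k)$ until the memory exceeds a constant multiple of $d^k\log d$ bits. It then falls in inverse proportion to the logarithm of the excess factor. It vanishes only when the memory is asymptotically large enough to hold the whole Bayesian posterior.
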